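\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[skip=4pt plus 1pt]{parskip}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calG}{\mathcal G}
\newcommand{\calC}{\mathcal C}
\newcommand{\KL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathsf H}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\PT}{\bbP^T_{P,Q}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{av}
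\DeclareMathOperator{\artanh}{artanh}

\title{The exact price of unknown autocorrelation in non-partitioned sequential change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-partitioned sequential change detection for stationary Gaussian time series with unknown mean and autocorrelation. Let $\alpha$ be the false-alarm level, $L=\log(1/\alpha)$, and $T$ the changepoint. For independent data, $T\gg L$ suffices to attain the Kullback--Leibler delay. We show that this fails under unknown autocorrelation, and we find the law that replaces it. The first-order optimal delay $d$ solves
\[
 dI_0+\tfrac12\nu\sqrt T\,\tanh\bigl(\nu d/\sqrt T\bigr)=L,
\]
where $I_0$ is the information rate of the change in spectrum and $\nu$ is the change in mean, in long-run standard deviations. For a pure level shift the delay drops from order $L^2$ to order $L$ at the critical time $4L^2/\nu^2$. We also find the exact critical time under long memory. One e-process, valid in finite samples under every stationary Gaussian law, gives all the upper bounds.
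\end{abstract}

\section{Introduction}

Let $\calG$ be the class of all stationary Gaussian laws for a real sequence $X_1,X_2,\ldots$, and let $\calP\subset\calG$ consist of those with a continuous, strictly positive spectral density. We write $\mu_P$ and $f_P$ for the mean and spectral density of $P$. With $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$, the variance is $\langle f_P\rangle$ and the long-run variance is $f_P(0)$. The no-change hypothesis is
\[
 H_0:\quad (X_t)_{t\ge1}\sim R\quad\text{for some unknown }R\text{ in the class}.
\]
Under the alternative $\PT$, the first $T$ observations follow $P$ and the rest follow $Q\ne P$, with $T$, $P$ and $Q$ unknown. If $f_P=f_Q$, the change is a \emph{level shift}: the noise runs on and $\delta=\mu_Q-\mu_P$ is added after time $T$. If $f_P\ne f_Q$, the two segments are independent.

This is the non-partitioned problem of \citet{SR}, posed for time series. For their i.i.d.\ classes and their two-state Markov class, a history $T\gg L$ is enough to attain the delay $L/I^*$ of an observer who knows $P$ and $Q$. Here the Kullback--Leibler rate $I^*$ is
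\[
 I^*=I_0+\frac{\nu^2}2,\qquad
 I_0=\frac12\Bigl\langle\frac{f_Q}{f_P}-1-\log\frac{f_Q}{f_P}\Bigr\rangle,\qquad
 \nu=\frac{|\delta|}{\sqrt{f_P(0)}}.
\]
We show that unknown autocorrelation changes the answer. The information that $d$ post-change observations carry about the mean falls from $d\nu^2/2$ to
\begin{equation}\label{eq:Psi}
 \Psi(T,d)=\frac{\nu\sqrt T}2\tanh\frac{\nu d}{\sqrt T}.
\end{equation}

The heuristic reason is that a finite history cannot exclude a faint autoregressive feedback spread over many lags. Such feedback lets the forecast of a no-change law catch up with the new level. Let $y(u)$ be the fraction of the shift still unexplained $u$ steps after the change. The history holds $\frac T2\int_0^d y'^2$ nats against this law, and the new data hold $\frac{\nu^2}2\int_0^dy^2$. The minimum of the sum, subject to $y(0)=1$, is \eqref{eq:Psi}. We prove that this obstruction is real, and we construct a detector that loses nothing more to any stationary Gaussian law.

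\subsection{Performance metrics}

\paragraph{False alarms.} A stopping time $\tau$ is \emph{PFA-valid} over a class if $R(\tau<\infty)\le\alpha$ for all $R$ in the class. It is \emph{locally valid} if $R(\tau\le n)\le n\alpha$ for all such $R$ and all $n$. Local validity is weaker, and e-detectors with average run length (ARL) threshold $1/\alpha$ satisfy it \citep{Shin}. Our detector is PFA-valid over $\calG$. Our delay lower bounds assume only local validity, and for short-memory data they assume it only over $\calP$.

\paragraph{Detection delay.} We fix $P,Q$ and let $\alpha\downarrow0$. The changepoint $T=T_\alpha$ always satisfies $\log T=o(L)$, as in the expected-delay results of \citet{SR}. Let $\tau_\alpha$ be the detector \eqref{eq:detector} below. We say that \emph{the optimal delay is $d^*$} if, for every $\eps>0$,
\[
 \PT\{\tau_\alpha\le T+(1+\eps)d^*\}\to1
 \qquad\text{and}\qquad
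 \PT\{\tau\le T+(1-\eps)d^*\}\to0,
\]
the second limit holding for every family of detectors $\tau$ that is locally valid over $\calP$. These competitors may be tuned to $P$, $Q$ and $T$.

\subsection{Background and related works}

\paragraph{Non-partitioned change detection.} The benchmark $L/I^*$ for dependent data is due to \citet{Lai}, and \citet{LX} treat unknown pre- and post-change parameters in exponential families. \citet{SR} give a general construction in which the history rejects no-change laws far from $P$, while the new data reject those near $P$. This rests on lower semicontinuity of the information at $P$. In our problem that property fails, because changing $f_P$ on a narrow band changes $f_P(0)$. For independent data, \citet{BR} have since attained the Kullback--Leibler delay without restrictions on the class, and \citet{Ram} has characterized detectability and sharp rates for given pre- and post-change classes. We know of no earlier sharp delay law, as a function of the changepoint, under unrestricted autocorrelation.

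\paragraph{Breaks versus persistence.} Level shifts are easily confused with unit roots and long memory \citep{Perron,DI,BHKS}. Classical monitoring procedures have asymptotic guarantees under weak dependence \citep{CSW}; see \citet{KS} for recent self-normalized anytime-valid inference. \citet{PP16} show that standard autocorrelation-robust tests can have size one, and \citet{PP18,PP19} characterize when their size can be controlled in a fixed sample. It is also known that a shift inflates the variance estimate and so reduces power \citep{Vog}. In our statistic this inflation costs exactly what every valid procedure must lose.

\paragraph{Tools.} The form of \eqref{eq:basic} and the use of Gaussian mixtures come from the theory of self-normalized processes \citep{dlP}. Our proof of it compares filtering error with mutual information, in the spirit of \citet{Duncan}, and uses entropy inequalities for determinants as in \citet{CT}. The long-memory result uses the filtering formula of \citet{YJ}. The last step of each lower bound is a standard change of measure.

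\subsection{Our contribution}

\begin{itemize}
\item We find the optimal delay for a change of mean and spectrum when $T\gg L$. If the mean moves, the Kullback--Leibler delay is attainable if and only if $T\gg L^2$.
\item For level shifts we find two sharp thresholds, $2L/\nu^2$ and $4L^2/\nu^2$. We obtain the first-order optimal delay above the second and between the two, except when $T$ is of order $L^2$ and at most critical.
\item We prove a finite-sample lower bound on the alarm time for every spectral density bounded away from zero. It gives the exact critical time for short and long memory.
\end{itemize}
Section~\ref{sec:method} constructs the detector. Sections~\ref{sec:short}--\ref{sec:spec} state the delay laws. They follow from the general bounds in Sections~\ref{sec:upper} and~\ref{sec:lower}. All proofs are in the appendices.

\section{Method}\label{sec:method}

\subsection{A self-normalized inequality}

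For the last term of a stationary Gaussian sequence, the sample second moment can replace the variance in the exponential bound, whatever the dependence.

\begin{theorem}[Self-normalization]\label{thm:sn}
Let $(Y_t,Z_t)_{t\in\mathbb Z}$ be centered, jointly Gaussian and stationary. For every $N\ge1$,
\begin{equation}\label{eq:basic}
 \E\exp\Bigl\{Y_0-\frac1{2N}\sum_{-N<t\le0}Y_t^2\Bigr\}\le1.
\end{equation}
Let $J\ge3$, $d\ge1$ and $N\ge Jd$ be integers. With $\rho=J/(J-2)$ and $\Gamma=\Cov(Z_1,\ldots,Z_{Jd})$,
\begin{equation}\label{eq:joint}
 \E\exp\Bigl\{Y_0-\frac\rho{2N}\sum_{-N<t\le0}Y_t^2-\frac12\sum_{-d<t\le0}Z_t^2\Bigr\}
 \le\det(I+\Gamma)^{-1/(2J)}.
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:valid}.

\subsection{Block e-values and the detector}

Let $\Theta$ be the countable set of tuples $\theta=(\Phi,a,b,q)$ such that:
\begin{itemize}
\item $q\ge2$ is an integer;
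\item $\Phi$ is continuous, piecewise linear with finitely many rational knots and rational values there, and zero outside $(0,q)$;
\item $a=(a_0,\ldots,a_q)$ and $b=(b_0,\ldots,b_q)$ are rational, and each sums to zero.
\end{itemize}
Fix weights $w_\theta>0$ with sum one, and put $\pi_k=1/(k(k+1))$.

Take $\theta\in\Theta$, integers $d,m\ge1$, and data $x_1,\ldots,x_n$ with $n\ge4q^2d$. Set $J=q^2$, $\rho=J/(J-2)$ and $N=n-2Jd$. Let $\av$ denote the average over $n-N<t\le n$. Define the filtered series
\[
 Y_t=\frac dm\sum_{j\ge1}\Phi(j/d)\,(x_{t-j+1}-x_{t-j}),\qquad
 U_t=\sum_ja_jx_{t-j},\qquad Z_t=\sum_jb_jx_{t-j},
\]
the windows $\bU_t=(U_{t-j})_{0\le j<d}$ and $\bZ_t=(Z_{t-j})_{0\le j<Jd}$, and the matrix $\widehat\Gamma=\av\bZ_t\bZ_t^\top$. Averaging over an auxiliary vector $\xi\sim N(0,I_d)$, put
\begin{align}
 \Lambda&=\E_\xi\exp\Bigl\{Y_n+\xi^\top\bU_n-\frac\rho2\av(Y_t+\xi^\top\bU_t)^2-\frac12\sum_{0\le j<d}Z_{n-j}^2\Bigr\},\label{eq:Lambda}\\
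 M_{\theta,d,m}&=\Bigl\{\Lambda\,\det(I+\widehat\Gamma)^{1/(2J)}\,e^{-\mathbf 1\{b\ne0\}\,d/(2q)}\Bigr\}^{q/(q+1)}.\notag
\end{align}
The series $Y$ responds to a shift in the last $d$ observations. The series $U$ responds to frequencies whose power has risen, and $Z$ to those whose power has fallen. Let
\[
 M(x_1,\ldots,x_n)=\sum_{\theta,d,m:\ 4q^2d\le n}w_\theta\pi_d\pi_m\,M_{\theta,d,m}.
\]
The detector reads every block of data in both directions:
\begin{equation}\label{eq:detector}
 D_t=\sum_{1\le s<u\le t}\pi_s\pi_u\,\frac{M(X_s,\ldots,X_u)+M(X_u,\ldots,X_s)}2,\qquad
 \tau_\alpha=\inf\{t:D_t\ge1/\alpha\}.
\end{equation}
The reversed blocks serve early changes, for which the post-change data are the longer reference sample.

\begin{theorem}[PFA control]\label{thm:valid}
$(D_t)$ is an e-process for $\calG$, and $R(\tau_\alpha<\infty)\le\alpha$ for every $R\in\calG$. The same holds for every process with centered stationary Gaussian increments, including Gaussian random walks.
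\end{theorem}
\emph{Proof.} See Appendix~\ref{app:valid}.

\section{Example 1: Level shift in short-memory noise}\label{sec:short}

Let $P,Q\in\calP$ with $f_P=f_Q$ and $\delta\ne0$, so that $I^*=\nu^2/2$. Define the critical time
\[
 n^*=4L^2/\nu^2.
\]

\begin{theorem}[Optimal delay for a level shift]\label{thm:short}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\liminf T/n^*>1$, the optimal delay is
\[
 d^*=\frac{\sqrt T}\nu\artanh\sqrt{\frac{n^*}T}.
\]
\item If $T/n^*\to c\in(0,1]$, every detector that is locally valid over $\calP$ has $\tau-T\ge(1-c-o_\bbP(1))n^*$, while $\tau_\alpha-T\le(1+o_\bbP(1))n^*$.
\item If $T/n^*\to0$ and $\liminf TI^*/L>1$, the optimal delay is $d^*=n^*/\tanh^2z$, where $z>0$ solves $(\tanh z)/z=L/(TI^*)$. In particular, $d^*\sim n^*$ when $L\ll T\ll L^2$.
\item If $\limsup TI^*/L<1$, every detector that is PFA-valid over $\calP$ has $\PT(\tau<\infty)\to0$.
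\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:examples}.

In (a), the ratio of $d^*$ to $L/I^*$ is about $1.04$ at $T=10n^*$, $1.25$ at $T=2n^*$, and $1.96$ at $T=1.1n^*$. At $T=0.9n^*$ the delay is already of order $L^2$. All of this applies even when the true noise is white. The cost comes from having to allow for autocorrelation.

\section{Example 2: Level shift in long-memory noise}\label{sec:long}

Now let $f_P=f_Q=f$, where
\begin{equation}\label{eq:lm}
 f(\omega)=|\omega|^{-2\gamma}f_*(\omega),\qquad 0\le\gamma<\tfrac12,
\end{equation}
and $f_*$ is continuous and positive. This covers fractional Gaussian noise and fractional ARIMA noise with memory parameter $\gamma$. Put $\beta=1-\gamma$, $\sigma^2=f_*(0)$, $\nu=|\delta|/\sigma>0$, and
\[
 n^*=\nu^2\Bigl(\frac{2L}{\nu^2}\sin\frac\pi{2\beta}\Bigr)^{2\beta/(2\beta-1)}.
\]
For $\gamma=0$ these agree with the earlier definitions.

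\begin{theorem}[Exact critical time]\label{thm:long}
For every $\eps>0$, every detector that is locally valid over $\calG$ satisfies
\[
 \sup_{T\ge1}\PT\{\tau\le(1-\eps)n^*\}\to0.
\]
If $\liminf T/n^*>1$, there is a constant $C$ such that
\[
 \PT\{T<\tau_\alpha\le T+CL^{1/(1-2\gamma)}\}\to1.
\]
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:examples}.

Since $L^{1/(1-2\gamma)}\asymp n^*/L$, the delay again drops by a factor of at least order $L$ as $T$ crosses $n^*$. The detector does not use $\gamma$.

\section{Example 3: Change of mean and spectrum}\label{sec:spec}

\begin{theorem}[Optimal delay for a general change]\label{thm:spec}
Let $P,Q\in\calP$ with $f_P\ne f_Q$, and let $T/L\to\infty$. The optimal delay is the unique root $d^*$ of
\[
 d\,I_0+\frac{\nu\sqrt T}2\tanh\frac{\nu d}{\sqrt T}=L.
\]
\end{theorem}

\begin{corollary}[When unknown autocorrelation is free]\label{cor:free}
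Let $P\ne Q$ belong to $\calP$, and let $T/L\to\infty$. The optimal delay is $L/I^*$ if and only if $\delta=0$ or $T/L^2\to\infty$.
\end{corollary}
\emph{Proofs.} See Appendix~\ref{app:examples}.

The two parts of $I^*$ thus become available on different time scales. For $L\ll T\ll L^2$ the optimal delay is $L/I_0$, and a fixed change in mean contributes nothing to first order, however large it is.

\section{Detection delay upper bound}\label{sec:upper}

The short-memory upper bounds all come from one growth estimate.

\begin{theorem}[Growth of the block e-value]\label{thm:growth}
Let $P\ne Q$ belong to $\calP$, and let $d\to\infty$ with $d/T\to0$. If $I_0=0$, assume also that $d=O(\sqrt T)$. Then, under $\PT$,
\[
 \log M(X_1,\ldots,X_{T+d})\ge(1-o_\bbP(1))\{dI_0+\Psi(T,d)\}.
\]
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:growth}.

The proof identifies the best filter for the mean. It gives $X_{n-j}$, $0\le j<d$, a weight proportional to $\cosh(\nu j/\sqrt T)$, and subtracts a long baseline average. The flat weights of CUSUM appear in the limit $T\gg d^2$.

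\section{Detection-delay lower bounds}\label{sec:lower}

For a level shift $\delta\neq0$ in noise with spectral density $f$, define
\[
 \calC(n)=\frac n2\Bigl\langle\log\Bigl(1+\frac{\delta^2}{n\,|1-e^{i\omega}|^2f(\omega)}\Bigr)\Bigr\rangle.
\]
This is the $t$-information $\frac12\log(1+\text{shift}^2/\text{variance})$ of \citet{WR} and \citet{SR}, summed over frequencies, as if each frequency had its own unknown variance. Under \eqref{eq:lm}, substitute $\omega=(\nu^2/n)^{1/(2\beta)}u$. Dominated convergence and the identity $\int_\R\log(1+|u|^{-2\beta})\,du=2\pi/\sin(\pi/(2\beta))$ give
\begin{equation}\label{eq:Casym}
 \calC(n)\sim\frac{\nu^2(n/\nu^2)^{1-1/(2\beta)}}{2\sin(\pi/(2\beta))},
 \qquad\text{so}\qquad\calC(cn^*)\sim c^{1-1/(2\beta)}L.
\end{equation}

\begin{theorem}[Finite-sample bound on the alarm time]\label{thm:universal}
Consider a level shift in noise with any spectral density $f\ge f_{\min}>0$, and put
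\[
 B_n=\calC(n)+\frac12\log\frac{n(\langle f\rangle+\delta^2)}{f_{\min}}.
\]
If $\tau$ is locally valid over $\calG$, then for all $T,n\ge1$ and $x>0$,
\[
 \PT(\tau\le n)\le n\alpha\,e^{B_n+x}+2B_n/x^2.
\]
If $P\in\calP$, local validity over $\calP$ suffices.
\end{theorem}

\begin{theorem}[Pointwise lower bound]\label{thm:lower}
Let $P\ne Q$ belong to $\calP$. Let $d=d_\alpha\ge1$ and $n=T+d$ satisfy
\[
 \limsup\,\{dI_0+\Psi(n,d)\}/L<1.
\]
If $F_\alpha\in\sigma(X_1,\ldots,X_n)$ and $\sup_{R\in\calP}R(F_\alpha)\le e^{-(1-o(1))L}$, then $\PT(F_\alpha)\to0$. For a level shift, the same holds with $\Psi(n,T)$ in place of $\Psi(n,d)$.
\end{theorem}
\emph{Proofs.} See Appendix~\ref{app:lower}.

\begin{remark}[Stationarity alone is not enough]
Let $P$ and $Q$ be i.i.d.\ laws. A stationary two-state chain that switches between them with probability $1/n$ per step starts at $P$ and switches only after time $T$, within the first $n>T$ observations, with probability at least $1/(2en)$. A detector that is locally valid over all stationary ergodic laws therefore has $\PT(\tau\le n)\le2en^2\alpha$. It cannot stop in time polynomial in $L$.
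\end{remark}

\section{Conclusion}

Under unknown Gaussian autocorrelation, a history of length $T$ caps the evidence available soon after a level shift at $\nu\sqrt T/2$. The approach to this cap follows the law \eqref{eq:Psi}, and one detector attains it together with the full information in the spectrum.

We have not determined the leading constant in Theorem~\ref{thm:short}(b), the best constant $C$ in Theorem~\ref{thm:long} for $\gamma>0$, or the delay for spectral changes when $T\asymp L$. Our delay statements hold in probability, and the mixture \eqref{eq:detector} was not designed for fast computation.

\appendix

\section{Proofs of the main results}

We write $\Sigma_n(g)$ for the $n\times n$ Toeplitz matrix with symbol $g$, and $\hat x(\omega)=\sum_jx_je^{-ij\omega}$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_\op$. Constants $C$ may depend on $P$, $Q$ and fixed tuning parameters, but not on $T$, $d$ or $\alpha$. Standard facts are collected in Appendix~\ref{app:aux}.

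\subsection{Finite-sample validity}\label{app:valid}

\begin{proof}[Proof of Theorem~\ref{thm:sn}]
For Gaussian vectors, let $\Ent(\cdot)$ and $\Ent(\cdot\mid\cdot)$ denote the log-determinants of the covariance and conditional covariance. Up to normalization these are entropies. They obey the chain rule, are subadditive, and decrease under conditioning.

Let $\zeta_t,\zeta_t'$ be independent standard normals, independent of $(Y,Z)$. Put
\[
 V_t=\sqrt{\rho/N}\,Y_t+\zeta_t,\quad W_t=Z_t+\zeta_t',\quad V=(V_t)_{-N<t\le0},\quad W=(W_t)_{-d<t\le0}.
\]
Let $E$ be the left side of \eqref{eq:joint}. Tilting by its two quadratic terms is the same as conditioning on $(V,W)=0$, with normalizing constant $e^{-\Ent(V,W)/2}$. Hence
\begin{equation}\label{eq:exact}
 2\log E=\Var(Y_0\mid V,W)-\Ent(V)-\Ent(W\mid V).
\end{equation}

Let $v_k=\Var(V_k\mid V_1,\ldots,V_{k-1})$. By stationarity $v_k$ is nonincreasing, so $\Ent(V)=\sum_{k\le N}\log v_k\ge N\log v_N$. The variable $\zeta_0$ is independent of the earlier $V_t$ and has covariance one with the last innovation. Therefore
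\[
 \frac\rho N\Var(Y_0\mid V)=\Var(\zeta_0\mid V)=1-\frac1{v_N}\le\log v_N\le\frac{\Ent(V)}N,
\]
and thus
\begin{equation}\label{eq:filter}
 \Var(Y_0\mid V,W)\le\Ent(V)/\rho.
\end{equation}
So far $\rho>0$ was arbitrary. Taking $\rho=1$ and $Z=0$ proves \eqref{eq:basic}.

For $0\le j<J$, let $(V^{(j)},W^{(j)})$ be $(V,W)$ shifted back by $jd$ steps. Since $N\ge Jd$, the vector $V^+=(V_t)_{-2N<t\le0}$ contains every $V^{(j)}$. Let $W^+=(W_t)_{-Jd<t\le0}$. Then
\[
 J\,\Ent(W\mid V)=\sum_j\Ent(W^{(j)}\mid V^{(j)})\ge\sum_j\Ent(W^{(j)}\mid V^+)\ge\Ent(W^+\mid V^+)\ge\Ent(W^+)-\Ent(V^+).
\]
The last step uses $\Ent(V^+\mid W^+)\ge0$, which holds because of the unit noise $\zeta$. Also $\Ent(W^+)=\log\det(I+\Gamma)$ and $\Ent(V^+)\le2\Ent(V)$. With \eqref{eq:exact} and \eqref{eq:filter} we get
\[
 2\log E\le\Bigl(\frac1\rho-1+\frac2J\Bigr)\Ent(V)-\frac1J\log\det(I+\Gamma),
\]
and the bracket is zero.
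\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
The series $Y,U,Z$ are linear filters of the increments of $X$. Under the stated laws they are therefore centered, jointly Gaussian and stationary, in either direction of time. Apply \eqref{eq:joint} to $(Y_t+\xi^\top\bU_t,Z_t)$ for each $\xi$. With $\Gamma=\Cov(\bZ_t)$ this gives
\begin{equation}\label{eq:ELam}
 \E\Lambda\le\det(I+\Gamma)^{-1/(2q^2)}.
\end{equation}
If $b=0$, then $\E M_{\theta,d,m}\le1$ by Jensen's inequality. Otherwise, concavity of $\log\det$ gives
\[
 \log\det(I+\widehat\Gamma)-\log\det(I+\Gamma)\le\av\tr\{(I+\Gamma)^{-1}(\bZ_t\bZ_t^\top-\Gamma)\}.
\]
Let $\lambda_1,\ldots,\lambda_{q^2d}\in[0,1)$ be the eigenvalues of $(I+\Gamma)^{-1}\Gamma$. Apply Jensen's inequality to $\av$, and use $-x-\log(1-x)\le x^2$ on $[0,1/2]$:
\[
 \E\Bigl(\frac{\det(I+\widehat\Gamma)}{\det(I+\Gamma)}\Bigr)^{1/(2q)}\le\prod_j\frac{e^{-\lambda_j/(2q)}}{\sqrt{1-\lambda_j/q}}\le e^{d/2}.
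\]
Combining this with \eqref{eq:ELam} by H\"older's inequality,
\[
 \E\Bigl[\Lambda^{q/(q+1)}\bigl\{\det(I+\widehat\Gamma)^{1/(2q)}\bigr\}^{1/(q+1)}\Bigr]\le e^{d/(2(q+1))}.
\]
This says that $\E M_{\theta,d,m}\le1$. So $D_t$ is nondecreasing with $\E D_\infty\le1$. It is therefore an e-process, and Markov's inequality gives the PFA bound.
\end{proof}

\subsection{Growth of the block e-value}\label{app:growth}

For a function $\Phi$ on $\R$, let $\|\Phi\|_\beta^2=\frac1{2\pi}\int_\R|\omega|^{2\beta}|\hat\Phi(\omega)|^2d\omega$. For $\beta=1$ this is $\int\Phi'^2$.

\begin{lemma}[The level term]\label{lem:level}
Let $\delta\ne0$. Consider either a level shift under \eqref{eq:lm}, or any change within $\calP$, in which case $\gamma=0$ and $\sigma^2=f_P(0)$. Fix $\theta$. Let $n=T+d$, $m=\lceil d^{2\gamma}\rceil$ and $s=d^{2\beta-1}$. If $d\to\infty$ and $\nu^2d^{2\beta}/T\to z^2<\infty$, then in probability
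\[
 \frac1s\Bigl(Y_n-\frac\rho2\av Y_t^2\Bigr)\to
 \mathcal A_\rho(\Phi):=\delta\Phi(1)-\frac{\rho\sigma^2}2\Bigl(\|\Phi\|_\beta^2+z^2\int_0^1\Phi^2\Bigr).
\]
\end{lemma}

\begin{proof}
We have $d/m\sim s\to\infty$, $d/T\to0$ and $N\sim T$. The mean of $Y_t$ is zero for $t\le T$, and $\E Y_{T+j}=\delta(d/m)\Phi(j/d)$. Hence
\[
 s^{-1}\E Y_n\to\delta\Phi(1),\qquad s^{-1}\av(\E Y_t)^2\to\sigma^2z^2\int_0^1\Phi^2.
\]
Write $Y_t=\sum_{j\ge0}h_jX_{t-j}$, where $mh_j$ is the average of $\Phi'$ over $[j/d,(j+1)/d]$. The sequence $(mh_j)$ has bounded total variation, sum zero, and support in $[0,qd)$. So
\begin{equation}\label{eq:hhat}
 |\hat h(\omega)|\le Cs\min\{d|\omega|,(d|\omega|)^{-1}\},\qquad s^{-1}\hat h(\omega/d)\to i\omega\hat\Phi(\omega).
\end{equation}
By dominated convergence, $s^{-1}\Var Y_t=s^{-1}\langle|\hat h|^2f_P\rangle\to\sigma^2\|\Phi\|_\beta^2$ for $t\le T$. In both settings the covariance of the data is at most $C\Sigma_n(f_P)$. Hence $\Var Y_t\le Cs$ for all $t$, and by \eqref{eq:hhat}
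\begin{equation}\label{eq:covY}
 \|\Cov(Y)\|_\op\le C\sup_\omega|\hat h|^2f_P\le Csd.
\end{equation}
Lemma~\ref{lem:var} gives $\Var(\av Y_t^2)\le CN^{-2}\cdot sd\cdot Ns=o(s^2)$. Also $\Var Y_n=o(s^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Passing to subsequences, assume $\nu d/\sqrt T\to z\in[0,\infty]$. Then
\begin{equation}\label{eq:target}
 \frac{dI_0+\Psi(T,d)}d\to I_0+\frac{\nu^2}2\,\frac{\tanh z}z>0,
\end{equation}
where $(\tanh z)/z$ is $1$ at $z=0$ and $0$ at $z=\infty$. We keep one term $M_{\theta,d,1}$ of the mixture, which costs $O(\log d)$. If $\delta=0$ or $z=\infty$, we take $\Phi=0$ and set $\mathcal A_\rho(\Phi)=0$. Otherwise $d^2=O(N)$ and Lemma~\ref{lem:level} applies with $s=d$. If $I_0=0$, we take $a=b=0$, and \eqref{eq:rate} below follows from that lemma alone. In Steps 1--3 we therefore assume that the segments are independent.

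Put $G=\rho\av\bU_t\bU_t^\top$ and $r=\rho\av Y_t\bU_t$. Integrating out $\xi$ in \eqref{eq:Lambda},
\begin{multline}\label{eq:closed}
 \log\Lambda=Y_n-\frac\rho2\av Y_t^2+\frac12(\bU_n-r)^\top(I+G)^{-1}(\bU_n-r)\\
 -\frac12\log\det(I+G)-\frac12\sum_{0\le j<d}Z_{n-j}^2.
\end{multline}
The series $U$ and $Z$ have covariance matrices of bounded operator norm. Their means are bounded and vanish outside $T<t\le T+q$. In particular, $\|\E\bU_t\bU_t^\top\|_\op\le C$.

\emph{Step 1: the determinants.} Let $G_0=\rho\Sigma_d(|\hat a|^2f_P)$. Split $G=G_-+G_+$ into the terms with $t\le T$ and with $t>T$. Then $\E G_-=(1-d/N)G_0$ and $\|\E G_+\|_\op\le Cd/N$. By Lemma~\ref{lem:var}, each entry of $G_\pm$ has variance $O(1/N)$. Since $d/N\to0$,
\begin{equation}\label{eq:frob}
 \E\|G_--G_0\|_F^2=o(d),\qquad\E\|G-G_0\|_F^2=o(d).
\end{equation}
On nonnegative matrices, $\log\det(I+\cdot)$ is $1$-Lipschitz in trace norm. So \eqref{eq:frob} and Lemma~\ref{lem:toep}(iii) give
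\[
 \log\det(I+G)=d\langle\log(1+\rho|\hat a|^2f_P)\rangle+o_\bbP(d).
\]
In the same way, $J^{-1}\log\det(I+\widehat\Gamma)=d\langle\log(1+|\hat b|^2f_P)\rangle+o_\bbP(d)$. By Lemma~\ref{lem:var}, $\sum_{j<d}Z_{n-j}^2=d\langle|\hat b|^2f_Q\rangle+o_\bbP(d)$.

\emph{Step 2: the cross term.} We show that $\E\|r\|^2=o(d)$. We may assume $\Phi\ne0$, so $d^2=O(N)$. By Lemma~\ref{lem:var} and \eqref{eq:covY}, each coordinate of $r$ has variance at most $C(Nd+d^3+d^2)/N^2=o(1)$.

For $t\le T$, the coordinates of $\E Y_t\bU_t$ are Fourier coefficients of $\hat h\,\overline{\hat a}\,f_P$. This function is bounded uniformly in $d$, by \eqref{eq:hhat} and $|\hat a(\omega)|\le C|\omega|$. So $\|\E Y_t\bU_t\|\le C$. For the $d$ times $t>T$, Cauchy--Schwarz gives $\|\E Y_t\bU_t\|\le C(\E Y_t^2)^{1/2}\le Cd$. Hence $\|\E r\|\le C+Cd^2/N=O(1)$.

\emph{Step 3: the quadratic form.} Let $u$ be $\bU_n$ with the coordinates $j\ge d-q$ set to zero. It is centered and depends only on post-change data. By Step 2, $\|\bU_n-r-u\|=o_\bbP(\sqrt d)$. Put $w=(I+G_0)^{-1}u$, which has covariance of bounded operator norm. From $x^\top B^{-1}x\ge2w^\top x-w^\top Bw$ we get
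\[
 (\bU_n-r)^\top(I+G)^{-1}(\bU_n-r)\ge u^\top(I+G_0)^{-1}u-w^\top(G_--G_0)w-w^\top G_+w-o_\bbP(d).
\]
Since $w$ is independent of $G_-$, \eqref{eq:frob} gives
\[
 \E|w^\top(G_--G_0)w|\le C\sqrt d\;\E\|G_--G_0\|_F=o(d).
\]
Next, $\Var(w^\top\bU_t)\le Cd$ by Lemma~\ref{lem:var}, and $\E w^\top\bU_t=\sum_j\Cov(w_j,U_{t-j})$. For each $j$,
\[
 \sum_t\Cov(w_j,U_t)^2\le\Var(w_j)\,\|\Cov(U)\|_\op\le C.
\]
The triangle inequality in $\ell^2$ gives $\sum_{t>T}(\E w^\top\bU_t)^2\le Cd^2$. Thus $\E w^\top G_+w\le Cd^2/N=o(d)$.

Finally, $u^\top(I+G_0)^{-1}u$ has variance $O(d)$. By Lemma~\ref{lem:toep}(iii) its mean is
\[
 \tr\{(I+G_0)^{-1}\Sigma_d(|\hat a|^2f_Q)\}+O(1)=d\Bigl\langle\frac{|\hat a|^2f_Q}{1+\rho|\hat a|^2f_P}\Bigr\rangle+o(d).
\]

\emph{Step 4: the choice of $\theta$.} Substituting into \eqref{eq:closed},
\begin{equation}\label{eq:rate}
 \frac1d\log M\ge\frac q{q+1}\Bigl\{\mathcal A_\rho(\Phi)+\mathcal S_\rho(a,b)-\frac1{2q}\Bigr\}-o_\bbP(1),
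\end{equation}
where
\[
 \mathcal S_\rho(a,b)=\frac12\Bigl\langle\frac{|\hat a|^2f_Q}{1+\rho|\hat a|^2f_P}-\log(1+\rho|\hat a|^2f_P)+\log(1+|\hat b|^2f_P)-|\hat b|^2f_Q\Bigr\rangle.
\]
For fixed $(\Phi,a,b)$ we may take $q$ arbitrarily large, and then $\rho\to1$. It remains to show that $\sup\mathcal A_1+\sup\mathcal S_1$ is at least the limit in \eqref{eq:target}.

Substituting $|\hat a|^2=(f_Q/f_P-1)_+/f_P$ and $|\hat b|^2=(f_P/f_Q-1)_+/f_P$ gives $\mathcal S_1=I_0$. The functional is $L^1$-continuous in $(|\hat a|^2,|\hat b|^2)$. Finitely supported rational sequences with sum zero are dense in real $\ell^2(\mathbb Z)$, and shifting a sequence does not change the modulus of its transform. So $\sup\mathcal S_1\ge I_0$.

For $z<\infty$ take
\[
 \Phi(u)=\frac\delta{\sigma^2}\,\frac{\sinh(zu)}{z\cosh z},\qquad0\le u\le1,
\]
read as $\delta u/\sigma^2$ if $z=0$, and let $\Phi$ return linearly to zero on $[1,1+\ell]$. Since $\Phi''=z^2\Phi$ on $[0,1]$, we have $\int_0^1(\Phi'^2+z^2\Phi^2)=\Phi(1)\Phi'(1)$. Hence
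\[
 \mathcal A_1(\Phi)=\frac{\nu^2}2\,\frac{\tanh z}z-\frac{\sigma^2\Phi(1)^2}{2\ell}.
\]
Let $\ell$ be large, and approximate $\Phi$ in the Sobolev space $H^1$ by rational piecewise linear functions.
\end{proof}

\subsection{Information lower bounds}\label{app:lower}

Here $\KL$ is the divergence of the law of $(X_1,\ldots,X_n)$ under $\PT$ from its law under a no-change law $R$ that we construct.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
If $n\le T$, the claim follows from local validity. Let $T<n$ and $\lambda=\delta^2/n$. Let $R$ be the law of the noise plus a constant $\mu$ plus the independent moving average
\[
 \eta_t=\sqrt{\lambda/2}\,\sum_{j=0}^{n-1}\zeta_{t-j},\qquad\zeta_t\text{ i.i.d.\ }N(0,1).
\]
Then $R\in\calG$, and $R\in\calP$ if $P\in\calP$. The increments $\eta_t-\eta_{t-1}$, $2\le t\le n$, are i.i.d.\ $N(0,\lambda)$. The covariance under $R$ dominates that under $\PT$. By Lemma~\ref{lem:com} with $c=1$, it suffices to show that $\KL\le B_n$.

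Put $g=|1-e^{i\omega}|^2f$. The $n-1$ increments of the data have law $N(\delta e_T,\Sigma_{n-1}(g))$ under $\PT$, where $e_T$ is a coordinate vector. Under $R$ they have law $N(0,\Sigma_{n-1}(g+\lambda))$. Twice their divergence is
\[
 \tr\psi(\Sigma_{n-1}(g))+\delta^2e_T^\top\Sigma_{n-1}(g+\lambda)^{-1}e_T,\qquad
 \psi(x)=\log\Bigl(1+\frac\lambda x\Bigr)-\frac\lambda{x+\lambda}.
\]
The function $\psi$ is nonnegative. It is convex because $\psi'(x)=-\lambda^2/(x(x+\lambda)^2)$ is increasing. By Lemma~\ref{lem:toep}(i) and (ii), twice the divergence is at most
\[
 n\langle\psi(g)\rangle+n\Bigl\langle\frac\lambda{g+\lambda}\Bigr\rangle=2\calC(n).
\]

It remains to add the conditional divergence of $X_1$ given the increments. Let $s_R^2$ and $s_*^2$ be its conditional variances under $R$ and $\PT$. There is a linear function $V$ of the increments, not depending on $\mu$, such that under $R$ the variable $X_1-V$ is $N(\mu,s_R^2)$ and independent of the increments. Choose $\mu$ to be the mean of $X_1-V$ under $\PT$. Its variance under $\PT$ is at most $s_R^2$, so the expected conditional divergence is at most $\frac12\log(s_R^2/s_*^2)$. Finally,
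\[
 s_R^2\le\langle f\rangle+\delta^2/2,\qquad
 s_*^2=\min\Bigl\{x^\top\Sigma_n(f)x:\sum_tx_t=1\Bigr\}\ge f_{\min}/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega$ be the covariance of the data under $\PT$. It suffices to find $\eps>0$ and laws $R\in\calP$ such that eventually $\KL\le(1-2\eps)L$, and $\Omega$ is at most a fixed multiple of the covariance under $R$. Lemma~\ref{lem:com} with $x=\eps L$ then gives the claim. We may pass to subsequences and assume $\mu_P=0$.

Put $\Sigma=\Sigma_n(f_P)$, $\sigma^2=f_P(0)$ and $\Delta=\Omega-\Sigma$. Write $\mathcal D(A,B)$ for the divergence of $N(0,A)$ from $N(0,B)$.

\emph{Step 1: the spectral term.} If $I_0=0$, then $\Delta=0$. Otherwise let $S$ be the conditional covariance, under $P$, of the last $d$ observations given the first $T$. By Lemma~\ref{lem:toep}(i), $\Sigma_d(1/f_P)^{-1}\preceq S\preceq\Sigma_d(f_P)$. The chain rule and Lemma~\ref{lem:toep}(iii) give, uniformly in $T$,
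\begin{align}
 2\mathcal D(\Omega,\Sigma)&=\tr\{S^{-1}\Sigma_d(f_P+f_Q)\}-2d+\log\frac{\det S}{\det\Sigma_d(f_Q)}\notag\\
 &\le\tr\{\Sigma_d(1/f_P)\Sigma_d(f_P+f_Q)\}-2d+\log\frac{\det\Sigma_d(f_P)}{\det\Sigma_d(f_Q)}=2dI_0+o(d).\label{eq:specKL}
\end{align}
If $d$ is bounded, then $R=P$ gives $\KL=O(1)$. If $d\to\infty$ and $\delta=0$, then $R=P$ works by \eqref{eq:specKL}. From now on $d\to\infty$ and $\delta\ne0$.

\emph{Step 2: the no-change law.} Fix $z_0>0$. Put $\kappa=\nu/\sqrt n$, $p=\min\{d,\lfloor z_0/\kappa\rfloor\}$, and
\[
 y(u)=\frac{\cosh(\kappa(p-u)_+)}{\cosh(\kappa p)},\qquad k_j=y(j-1)-y(j)\quad(j\ge1).
\]
The $k_j$ are nonnegative, nonincreasing, at most $\kappa$, and zero for $j>p$. Their sum is at most $1-1/\cosh z_0$, so $\|k\|^2\le\kappa\to0$. Since $p\to\infty$ and $\kappa\to0$, we have $k_j/k_1\to1$ for each fixed $j$. Hence $k_1=o(\|k\|)$.

Let $R$ be the law of the causal stationary solution of
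\[
 X_t=\sum_jk_jX_{t-j}+W_t,\qquad W\sim P.
\]
Its spectral density $f_P/|1-\hat k|^2$ is continuous and lies between $f_P/4$ and $f_P\cosh^2z_0$. So $R\in\calP$, and the covariance condition holds.

Let $K$ be the strictly lower triangular $n\times n$ matrix with entries $K_{t,t-j}=k_j$, and let $A=I-K$. Then $\det A=1$ and $\|K\|_\op\le1$. Under $\PT$, the vector $AX$ has law $N(v,\Omega')$, where $\Omega'=A\Omega A^\top$, $v_t=0$ for $t\le T$, and $v_{T+1+j}=\delta y(j)$.

Under $R$, we have $AX=W+\eta$ with $\eta_t=\sum_{j\ge t}k_jX_{t-j}$. The vector $\eta$ is a function of $(W_t)_{t\le0}$, and $\E\|\eta\|^2\le Cp\|k\|^2=O(1)$. So $\Sigma'=\Cov(W+\eta)$ satisfies
\begin{equation}\label{eq:init}
 \|\Sigma'-\Sigma\|_F=O(1),\qquad(\Sigma')^{-1}\preceq\Sigma_n(1/f_P).
\end{equation}
The second bound follows by conditioning on $(W_t)_{t\le0}$ and using Lemma~\ref{lem:toep}(i).

\emph{Step 3: the divergence.} The Gaussian divergence formula and $\det\Omega'=\det\Omega$ give
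\begin{multline}\label{eq:five}
 2\KL=2\mathcal D(\Omega,\Sigma)+\tr\{\Sigma^{-1}(\Omega'-\Omega)\}+v^\top(\Sigma')^{-1}v\\
 +2\mathcal D(\Sigma,\Sigma')+\tr\{((\Sigma')^{-1}-\Sigma^{-1})(\Omega'-\Sigma)\}.
\end{multline}
By \eqref{eq:init}, the last two terms are $O(1+\sqrt n\|k\|+\|\Delta\|_F)$. Since $\tr K=0$, the second term equals
\begin{equation}\label{eq:second}
 \|K\|_F^2+\tr\{\Sigma^{-1}(K\Sigma-\Sigma K)K^\top\}-\tr\{\Sigma^{-1}(K\Delta+A\Delta K^\top)\}.
\end{equation}
Each row and column of $K$, extended by zeros, has norm at most $\|k\|$ and total variation at most $2k_1=o(\|k\|)$. By Lemma~\ref{lem:toep}(iv), both $(\Sigma-\sigma^2I)K$ and $K(\Sigma-\sigma^2I)$ have Frobenius norm $o(\sqrt n\|k\|)$. So the first two terms of \eqref{eq:second} sum to at most $(1+o(1))n\|k\|^2$.

The last term of \eqref{eq:second} is present only if $I_0>0$. In that case $\Delta$ has rank at most $2d$ and bounded operator norm, so $\|\Delta\|_F=O(\sqrt d)$. If $c_j$ are the autocovariances of $P$, the off-diagonal blocks of $\Delta$ have squared Frobenius norm at most $2\sum_{j\ge1}\min(j,d)c_j^2=o(d)$. Its lower right block contributes at most $C\sqrt d\|k\|$ to $\|K\Delta\|_F$. Hence $\|K\Delta\|_F=o(\sqrt d)$, and the term is $O(\sqrt d\|K\Delta\|_F)=o(d)$.

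The vector $v$ has total variation at most $2|\delta|$, and $\|v\|^2\ge\delta^2d/\cosh^2z_0\to\infty$. By \eqref{eq:init} and Lemma~\ref{lem:toep}(iv),
\[
 v^\top(\Sigma')^{-1}v\le v^\top\Sigma_n(1/f_P)v=(1+o(1))\,\nu^2\sum_{0\le j<d}y(j)^2.
\]
Now $k_j^2\le\int_{j-1}^jy'^2$, $y(j)^2\le\int_{j-1}^jy^2$ and $n=\nu^2/\kappa^2$. Also $\int_0^p(y'^2/\kappa^2+y^2)=\tanh(\kappa p)/\kappa$. Therefore
\[
 n\|k\|^2+\nu^2\sum_{0\le j<d}y(j)^2\le2\Psi(n,p)+\nu^2+\frac{\nu^2(d-p)}{\cosh^2(\kappa p)}.
\]
Since $\Psi(n,p)\to\infty$, inserting these bounds and \eqref{eq:specKL} into \eqref{eq:five} yields
\begin{equation}\label{eq:KLfinal}
 \KL\le(1+o(1))\Bigl\{dI_0+\Psi(n,d)+\frac{\nu^2(d-p)}{2\cosh^2z_0}\Bigr\}.
\end{equation}

\emph{Step 4: conclusion.} Assume $\kappa d\to z\in[0,\infty]$. If $z<\infty$, take $z_0>z$, so that eventually $p=d$. If $z=\infty$ and $I_0>0$, take $z_0$ so large that the last term of \eqref{eq:KLfinal} is a sufficiently small multiple of $dI_0$. If $z=\infty$ and $I_0=0$, use instead the law $R$ from the proof of Theorem~\ref{thm:universal}. By \eqref{eq:Casym} it has $\KL\le B_n\sim\nu\sqrt n/2\sim\Psi(n,d)$. In every case $\limsup\KL/L<1$.

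For the last assertion, reverse the order of $X_1,\ldots,X_n$. Every law in $\calP$ is unchanged. A level shift becomes a shift of size $-\delta$ with $T$ post-change observations.
\end{proof}

\section{Proofs for the concrete examples}\label{app:examples}

When $\log n=o(L)$, the weights $\pi_s\pi_u/2$ with $u\le n$ in \eqref{eq:detector} are $e^{-o(L)}$. Also, a locally valid detector then has $R(\tau\le n)\le e^{-(1-o(1))L}$. We use both facts throughout.

\begin{proof}[Proof of Theorems~\ref{thm:spec} and~\ref{thm:short}(a)]
In both cases $d^*$ solves $F(d^*)=L$, where $F(d)=dI_0+\Psi(T,d)$. We have $d^*\asymp L=o(T)$. The ratios $F((1\pm\eps)d^*)/L$ stay bounded away from one. For $I_0>0$ this follows from $d^*\ge L/I^*$, and for $I_0=0$ from the boundedness of $\nu d^*/\sqrt T$.

Theorem~\ref{thm:growth} with $d=\lfloor(1+\eps)d^*\rfloor$ shows that $D_{T+d}\ge1/\alpha$ with probability tending to one. Theorem~\ref{thm:lower} with $d=\lfloor(1-\eps)d^*\rfloor$ gives the lower bound, since $\Psi(T+d,d)\le\sqrt{1+d/T}\,\Psi(T,d)$.
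\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(b)--(d)]
In (c), $d^*$ solves $\Psi(d^*,T)=L$, and $z=\nu T/\sqrt{d^*}$ is bounded away from zero. So $d^*\asymp L^2$ and $T=o(d^*)$. The ratios
\[
 \frac{\Psi((1\pm\eps)d^*,T)}L=\sqrt{1\pm\eps}\;\frac{\tanh(z/\sqrt{1\pm\eps})}{\tanh z}
\]
stay bounded away from one. The last assertion of Theorem~\ref{thm:lower} gives the lower bound in (c). The lower bound in (b) follows from Theorem~\ref{thm:universal} with $n=\lfloor(1-\eps)n^*\rfloor$ and $x=L^{3/4}$, together with \eqref{eq:Casym}.

For the upper bounds, put $d^*=n^*$ in case (b), and let $d=\lfloor(1+\eps)d^*\rfloor$. In both cases $\liminf\Psi(d,T)/L>1$. Let $k=\min\{T,\lfloor z_0\sqrt d/\nu\rfloor\}$. The reversed block $(X_{T+d},\ldots,X_{T-k+1})$ is a level shift with $d$ observations before the change and $k=O(\sqrt d)$ after it. By Theorem~\ref{thm:growth}, its log e-value is at least
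\[
 (1-o_\bbP(1))\,\Psi(d,k)\ge(1-o_\bbP(1))\tanh(z_0)\,\Psi(d,T).
\]
For large fixed $z_0$ this gives $\PT(\tau_\alpha\le T+d)\to1$.

For (d), choose $n>T$ so large that $\PT(n<\tau<\infty)\le\alpha$. We have $\Psi(n,T)\le TI^*$ and $R(\tau\le n)\le\alpha$. The last assertion of Theorem~\ref{thm:lower} gives $\PT(\tau\le n)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
If $\delta=0$ or $T/L^2\to\infty$, the delays in Theorems~\ref{thm:spec} and~\ref{thm:short}(a) are asymptotic to $L/I^*$. Otherwise $\delta\ne0$ and $T=O(L^2)$ along a subsequence. Let $d=\lceil(1+\eps)L/I^*\rceil$. Along that subsequence, $\nu d/\sqrt{T+d}\ge z_1$ for some $z_1>0$ not depending on $\eps$. So
\[
 dI_0+\Psi(T+d,d)\le d\Bigl(I_0+\frac{\nu^2}2\frac{\tanh z_1}{z_1}\Bigr).
\]
For small $\eps$, Theorem~\ref{thm:lower} shows that $\PT(\tau_\alpha\le T+d)\to0$ along the subsequence.
\end{proof}

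\begin{proof}[Proof of Theorem~\ref{thm:long}]
The first claim follows from Theorem~\ref{thm:universal} with $x=L^{3/4}$ and \eqref{eq:Casym}. For the second, define
\[
 \mathcal J(\chi)=\chi(0)-\frac12\|\chi\|_\beta^2-\frac12\int_0^\infty\chi^2.
\]
We first show that
\begin{equation}\label{eq:YJ}
 \sup_{\chi\in C_c^\infty(\R)}\mathcal J(\chi)\ge\frac1{2\sin(\pi/(2\beta))}.
\end{equation}
We use the formula of \citet{YJ}; see also \citet{GSV}. It states that if a continuous-time stationary Gaussian process with spectral density $S$ is observed in independent unit white noise on a half-line, the minimum mean-square error for its value at the endpoint is $\frac1{2\pi}\int_\R\log(1+S)$.

Take $S(\omega)=1/(|\omega|^{2\beta}+\eta)$ with $\eta>0$. This is bounded, and integrable because $\beta>1/2$. The reproducing kernel Hilbert space of the process is the Sobolev space $H^\beta(\R)$, with squared norm $\|\chi\|_\beta^2+\eta\int\chi^2$. Let $e$ represent evaluation at zero in this space, and let $B$ be the restriction map into $L^2(0,\infty)$. The minimum error is
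\[
 \min_\phi\bigl\{\|e-B^*\phi\|^2+\|\phi\|^2\bigr\}=\bigl(e,(I+B^*B)^{-1}e\bigr)=\sup_{\chi\in H^\beta}\Bigl\{2\mathcal J(\chi)-\eta\int\chi^2\Bigr\}.
\]
Since $C_c^\infty$ is dense in $H^\beta$, we get $2\sup\mathcal J\ge\frac1{2\pi}\int\log(1+S)$. Letting $\eta\downarrow0$ proves \eqref{eq:YJ}.

Choose $c>1$ with $T\ge cn^*$ eventually. Take $\chi\in C_c^\infty$ supported in $(-\ell,\ell)$, and put
\[
 d=\bigl\lfloor\ell\,(cn^*/\nu^2)^{1/(2\beta)}\bigr\rfloor\asymp L^{1/(1-2\gamma)},\qquad
 \Phi(u)=\frac\delta{\sigma^2}\,\ell^{1-2\beta}\chi(\ell(1-u)).
\]
Along subsequences, $\nu^2d^{2\beta}/T\to z^2\le\ell^{2\beta}$. A change of variables gives $\mathcal A_1(\Phi)\ge\nu^2\ell^{1-2\beta}\mathcal J(\chi)$. By \eqref{eq:YJ} and \eqref{eq:Casym}, we can choose $\chi$ so that
\[
 \liminf\frac{d^{2\beta-1}\mathcal A_1(\Phi)}L\ge2\sin\Bigl(\frac\pi{2\beta}\Bigr)c^{1-1/(2\beta)}\mathcal J(\chi)>1.
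\]
The functional $\mathcal A_1$ is continuous on $H^1$, so we may replace $\Phi$ by a rational piecewise linear function. Take $a=b=0$, $m=\lceil d^{2\gamma}\rceil$ and $q$ large. The mixture weights cost $o(L)$. Lemma~\ref{lem:level} then gives $D_{T+d}\ge1/\alpha$ with probability tending to one. Finally, $\PT(\tau_\alpha\le T)\le\alpha$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Toeplitz matrices]\label{lem:toep}
Let $g$ be an even, integrable function that is positive almost everywhere.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\inf g>0$, then $\Sigma_n(g)^{-1}\preceq\Sigma_n(1/g)$. If $g$ is also bounded, then $n$ consecutive terms of a stationary Gaussian sequence with spectral density $g$ have conditional covariance $\Sigma_n(1/g)^{-1}$ given all the other terms.
\item If $\psi\ge0$ is convex on $(0,\infty)$, then $\tr\psi(\Sigma_n(g))\le n\langle\psi(g)\rangle$.
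\item If $g>0$ is continuous and $\tilde g$ is even and continuous, then $n^{-1}\log\det\Sigma_n(g)\to\langle\log g\rangle$ and $n^{-1}\tr\{\Sigma_n(g)^{\pm1}\Sigma_n(\tilde g)\}\to\langle g^{\pm1}\tilde g\rangle$.
\item If $g$ is continuous and $\eps>0$, there is $C_\eps$ such that, for all $n$ and $x\in\R^n$,
\[
 \|(\Sigma_n(g)-g(0)I)x\|\le\eps\|x\|+C_\eps\operatorname{TV}(x),
\]
where $\operatorname{TV}(x)$ is the total variation of $x$ extended by zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $x^\top\Sigma_n(g)^{-1}x=\sup_w\{2w^\top x-\langle g|\hat w|^2\rangle\}\le\langle|\hat x|^2/g\rangle$. The second statement is the Schur complement formula for the covariance operator on $\ell^2(\mathbb Z)$, whose inverse has symbol $1/g$. For (ii), orthonormal eigenvectors $u_j$ have eigenvalues $\langle g|\hat u_j|^2\rangle$ and satisfy $\sum_j|\hat u_j|^2=n$; apply Jensen's inequality. Part (iii) is classical \citep{GS}. For (iv), use $|g(\omega)-g(0)|\le\eps+C_\eps|1-e^{i\omega}|$ and Parseval's identity.
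\end{proof}

\begin{lemma}[Gaussian inner products]\label{lem:var}
Let $V_1,V_2$ be jointly Gaussian vectors with means $m_1,m_2$ and covariances $S_1,S_2$. Then
\[
 \Var(V_1^\top V_2)\le2\tr(S_1S_2)+2m_1^\top S_2m_1+2m_2^\top S_1m_2.
\]
\end{lemma}

\begin{proof}
Write $V_j=m_j+F_j\zeta$ with $\zeta$ standard normal. The quadratic part has variance at most $2\|F_1^\top F_2\|_F^2=2\tr(S_1S_2)$. It is uncorrelated with the linear part $m_1^\top F_2\zeta+m_2^\top F_1\zeta$, whose variance is bounded by the other two terms.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:com}
Let $\bbP_1=N(m_1,S_1)$ and $\bbP_0=N(m_0,S_0)$ be nondegenerate. Suppose that $S_1\preceq cS_0$ for some $c\ge1$, and that $\KL(\bbP_1\|\bbP_0)\le B$. For every event $F$ and $x>0$,
\[
 \bbP_1(F)\le e^{B+x}\,\bbP_0(F)+2cB/x^2.
\]
\end{lemma}

\begin{proof}
Let $\lambda_j\le c$ be the eigenvalues of $S_0^{-1}S_1$, and let $m=m_1-m_0$. Under $\bbP_1$, the log-likelihood ratio has mean at most $B$ and variance
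\[
 \frac12\sum_j(\lambda_j-1)^2+m^\top S_0^{-1}S_1S_0^{-1}m\le c\sum_j(\lambda_j-1-\log\lambda_j)+c\,m^\top S_0^{-1}m\le2cB.
\]
Split $F$ according to whether the log-likelihood ratio exceeds $B+x$, and apply Chebyshev's inequality.
\end{proof}

\end{document}
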